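# Lexicographic and Generalized Additive Representations of Preference Relations of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preferences over a combinatorial domain can be compiled into a decision diagram that compares two alternatives, or into a utility function decomposed along a junction tree. We determine the cost of passing from the first form to the second at bounded width, up to a logarithmic factor in the exponent. Consider a preorder over $n$ attributes with at most $d$ values each, given by a tree-structured diagram of width $w$. We show that it has a generalized additive utility on a junction tree, with auxiliary attributes and $d(nw)^{O(w)}$ table entries. This utility is lexicographic. It represents the preorder exactly if the preorder is complete, and extends it otherwise. For OBDD-like diagrams of fixed width, $d\,n^{1+o(1)}$ entries suffice. For general trees the exponent must grow: for every large fixed $w$, some linear orders with $d\le 2^w$ need $n^{\Omega(w/\log w)}$ entries, whatever the junction tree, the auxiliary attributes and the weights. We also show that the diagrams answer every query of the compilation map of Fargier, Mengel and Mengin in polynomial time (for equivalence, over a common tree).

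## 1 Introduction

Systems that help a user choose among exponentially many alternatives need a compact model of her preferences. Cardinal models attach a number to each alternative, as do generalized additive (GAI) utilities [15] and valued decision diagrams [11]. Ordinal models, such as CP-nets [4] and lexicographic preference trees (LP-trees) [3], only say how two alternatives compare.

Fargier, Mengel and Mengin [12] place both families in one knowledge compilation map. None of their languages is shown to support all their queries. Projections are shown to be tractable only for additive utilities and plain lexicographic orders. They also give one efficient translation from the ordinal side to the cardinal side, from complete LP-trees to GAI decompositions. This raises a general question: if a preference relation can be compiled as a relation, must it have a tractable utility function, and of what size?

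This paper answers that question for relations of bounded width. On the ordinal side we take decision diagrams that read a pair of alternatives, and assume nothing about the relation except reflexivity and transitivity. On the cardinal side we take GAI decompositions on a junction tree, with auxiliary attributes allowed. For fixed width $w$, a utility of polynomial size always exists, and it can be taken lexicographic. In the worst case the degree of the polynomial lies between $\Omega(w/\log w)$ and $O(w)$. For diagrams that read the attributes in sequence, the size is almost linear. So the two simplest languages of the map describe every weak order of bounded width, once they are applied to auxiliary attributes defined by a tree of constraints.

The link between transitivity, coarse comparisons and lexicographic structure goes back at least to Fishburn's work on noncompensatory preferences [14]. Bouyssou and Pirlot [5] study relations through their classes of preference differences, which is essentially what our width counts. Brafman, Domshlak and Kogan [7] construct GAI utilities for acyclic CP-nets, with no junction tree requirement.

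The closest result comes from transducer theory. Following the study of lexicographic transductions in [13], Colcombet, Lhote and Ohlmann [10, Theorem 5.1] prove that a linear order defined by a finite automaton on the colourings of a word can be generated by a branching machine that visits each position boundedly often. They expect their method to extend to trees. The idea of a bounded number of visits is theirs. Our Lemmas 1 and 2 are a quantitative counterpart for preorders on trees, with a different proof based on partition refinement in the style of Angluin [1]. Additive representations and their size, which are our main subject, are not considered in [10].

Section 2 fixes notation and Section 3 defines the two languages. Section 4 discusses expressiveness. Section 5 contains the main results, on succinctness. Sections 6 and 7 cover queries and transformations. Proofs are in the appendix.

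## 2 Preliminaries

### 2.1 Combinatorial Domains

Let $\mathcal X$ be a set of $n\ge2$ attributes, each with between 2 and $d$ values. For $U\subseteq\mathcal X$, we write $\underline U$ for the set of instantiations of $U$, and $o[U]$ for the restriction of $o$ to $U$. The elements of $\underline{\mathcal X}$ are the *alternatives*.

A *vtree* [18] is a full binary tree whose leaves are the attributes. We identify a node with the set of attributes below it. If $N$ has children $U$ and $V$, then $\underline N=\underline U\times\underline V$. A vtree is *linear* if every right child is a leaf. Logarithms are in base 2.

### 2.2 Preference Relations

A *preorder* $\succeq$ is a reflexive and transitive relation on alternatives. Its strict part is $\succ$ and its symmetric part is $\sim$. A *weak order* is a complete preorder, and a *linear order* is an antisymmetric weak order.

A function $F:\underline{\mathcal X}\to\mathbb R$ is a *utility for* $\succeq$ if $o\sim o'$ implies $F(o)=F(o')$, and $o\succ o'$ implies $F(o)>F(o')$. For a weak order, this means that $o\succeq o'$ if and only if $F(o)\ge F(o')$.

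## 3 Languages

### 3.1 Preference Diagrams

**Definition 1.** A *diagram* over a vtree consists of:

- a finite set $Q_N$ of states for every node $N$;
- a map $\tau_N:\underline N\times\underline N\to Q_N$ for every leaf $N$;
- a map $\delta_N:Q_U\times Q_V\to Q_N$ for every node $N$ with children $U,V$;
- a set of accepting states at the root.

At internal nodes, let $\tau_N(ab,a'b')=\delta_N(\tau_U(a,a'),\tau_V(b,b'))$. The diagram represents the set of pairs $(o,o')$ whose state at the root is accepting. It is a *preference diagram* if this relation is a preorder. Its *width* is $\max_N|Q_N|$.

Throughout, $w\ge 2$ is an upper bound on the width. A diagram is a deterministic tree automaton. Over a linear vtree, it is essentially an OBDD [8] that reads the two values of each attribute together.

**Example 1.** An alternative is a pair $(p,q)$ of integers written in binary, and a smaller $|p-q|$ is preferred. Then $(p,q)\succeq(p',q')$ if and only if $(p-q-p'+q')(p-q+p'-q')\le0$. The sign of each factor can be computed with a bounded carry, starting from the least significant digits. So the width does not depend on the number of digits.

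### 3.2 GAI Trees

**Definition 2.** A *GAI tree* consists of a set $\mathcal H$ of auxiliary attributes with finite domains, and a tree whose nodes are subsets of $\mathcal X\cup\mathcal H$, called *bags*. The bags containing any given attribute form a nonempty subtree. Each bag $Z$ carries a table $g_Z:\underline Z\to\mathbb R\cup\{-\infty\}$. The *size* is the number of entries, $\sum_Z|\underline Z|$. The tree computes
$$F(o)=\max_{h\in\underline{\mathcal H}}\ \sum_Z g_Z(oh[Z]).$$
It is a *GAI tree for* $\succeq$ if $F$ is a utility for $\succeq$.

In the terminology of [12], the order induced by $F$ is the optimistic projection on $\mathcal X$ of a GAI decomposition. Evaluation and optimization take polynomial time, by dynamic programming.

**Definition 3.** A GAI tree is *lexicographic* if:

- every alternative has exactly one extension $oh$ of finite value;
- there are Boolean *criteria* $y_1,\dots,y_r$, each a function of a single bag, such that this value is $\sum_j 2^{r-j}y_j$.

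Such a tree defines the auxiliary attributes by an acyclic constraint network. It then ranks alternatives by the plain lexicographic order on $(y_1,\dots,y_r)$.

## 4 Expressiveness

Preference diagrams represent all preorders, since one can take $Q_N=\underline N\times\underline N$. GAI trees represent all weak orders, with a single bag. Auxiliary attributes therefore add no expressiveness, but no small representation is possible in general without them.

**Example 2.** Over binary attributes, consider the weak order with two classes, in which alternatives with an even number of ones are preferred. It has width at most 4. A function that ignores some attribute has the same mean on both classes, and so does any sum of such functions. Without auxiliary attributes, some bag must therefore contain all of $\mathcal X$.

## 5 Succinctness

Table 1 summarizes this section.

| Diagram | Upper bound | Worst-case lower bound |
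|---|---|---|
| any vtree, $w$ fixed | $d\,n^{O(w)}$ | $n^{\Omega(w/\log w)}$ for large $w$, with $d\le2^w$ |
| linear vtree, $w$ fixed | $d\,n^{1+o(1)}$ | $n$ (trivial) |
| $w$ unbounded | $d(nw)^{O(w)}$ | $2^{\Omega(w)}$, with $w=\Theta(n)$, $d=2$ and a linear vtree |

*Table 1: Size of a GAI tree for a preorder of width at most $w$.*

### 5.1 Upper Bounds

**Theorem 1.** *Every preorder with a diagram of width at most $w$ has a lexicographic GAI tree of size $d(nw)^{O(w)}$. It can be constructed in time polynomial in this bound.*

The proof describes the set $\{x: o\succeq x\}$ by a sequence of yes/no questions. Each question is monotone in that set, so the sequence of answers, read as a binary number, is a utility. The questions are asked along a walk in the vtree that goes down each edge at most $w-1$ times. The auxiliary attribute of a node records the visits to it. It also records their *dates*, because the date of an answer determines its weight.

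The dates are the only reason why the degree of the polynomial depends on $w$. On a linear vtree they can be compressed.

**Theorem 2.** *If the vtree is linear, the size in Theorem 1 can be replaced by*
$$d\,n\,2^{O\left(w^2(\sqrt{\log n}+\log w)\right)},$$
*which is $d\,n^{1+o(1)}$ for fixed $w$.*

These bounds count table entries. The finite entries are integers whose bit length is polynomial in the stated bound.

### 5.2 Lower Bounds

On general vtrees no such compression is possible. The obstacle is conditional importance.

**Example 3.** Fix $K$ and $D$, and let $b=2^D$. Take a complete binary tree of depth $D$. Each of its $b$ leaves is a *block* of $b^2$ *data attributes* with domain $\{0,1\}^K$. Each internal node has $K$ binary attributes, its *switches*.

For $k=1,\dots,K$, *pass* $k$ traverses the tree. At each internal node it visits the left subtree first if the $k$-th switch is 0, and the right subtree first otherwise. In each block it reads the $k$-th coordinates of the data attributes, in a fixed order.

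The string of an alternative consists of all its switches, in postorder, followed by the bits read in passes $1,\dots,K$. Alternatives are ranked lexicographically by their strings. This linear order has width at most $4K+3$.

**Theorem 3.** *There is a constant $c>0$ such that the following holds for every sufficiently large $w$ and infinitely many $n$. Some linear order over $n$ attributes, each with at most $2^w$ values, has a diagram of width at most $w$, while every GAI tree for it has size at least $n^{cw/\log w}$.*

The GAI tree need not be lexicographic or follow the vtree, and its weights are arbitrary reals. In particular, no bound of the form $f(w,d)\,n^{O(1)}$ holds for all vtrees.

The proof extracts from a small GAI tree a small set of points in $\mathbb R^K$. Each point lists how much utility one block can gain in each of the $K$ passes. A geometric argument then shows that a small point set cannot accommodate most settings of the switches.

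When the width is unbounded, an exponential gap appears even for binary attributes and linear vtrees.

**Proposition 4.** *For infinitely many $n$, some linear order over $n$ binary attributes has a diagram of width $O(n)$ on a linear vtree, while every GAI tree for it has size $2^{\Omega(n)}$.*

## 6 Queries

The queries of [12] are consistency (that is, antisymmetry), comparison, equivalence, top-$p$ selection from a given list, undominated check and extraction, and cut counting and extraction. For $R\in\{\succeq,\succ\}$, the $R$-cut of $o$ is $\{x\ne o: x\,R\,o\}$. An alternative is undominated if its $\succ$-cut is empty.

**Proposition 5.** *All these queries take deterministic polynomial time for preference diagrams of any width. For equivalence, the two diagrams are assumed to share their vtree.*

The proof also shows that $|\{x:o\succeq x\}|$, which is a utility, can be computed in polynomial time. So the lower bounds of Section 5 measure the cost of decomposing a utility additively, not the cost of computing one.

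## 7 Transformations

Let $U$ be a proper subset of $\mathcal X$, and let $v,v'$ instantiate the other attributes. Conditioning on $u\in\underline U$ relates $v$ to $v'$ if $uv\succeq uv'$. The lower and upper projections require this for all $u$ and for some $u$, respectively. The weak and strong optimistic projections require $uv\succeq u'v'$ under the quantifiers $\forall u'\exists u$ and $\exists u\forall u'$, respectively.

The usual automaton constructions apply; see [9] for quantification at bounded width.

**Proposition 6.** *Consider diagrams of width at most $w$ over a common vtree. Conditioning gives width at most $w$, and conjunction and disjunction give width at most $w^2$, all in polynomial time. Lower and upper projections give width at most $2^w$, and optimistic projections give width at most $2^{2^w}$, in polynomial time for fixed $w$.*

Some of these operations may return a relation that is not a preorder. Whenever the result is a preorder, Theorem 1 applies to it.

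## 8 Conclusion

At fixed width, compiling a weak order as a relation saves at most a polynomial factor over compiling a lexicographic utility for it. The degree of that polynomial grows almost linearly with the width on general vtrees, whereas almost linear size suffices on linear vtrees. At unbounded width, the ordinal form can be exponentially smaller and still answers all queries.

Three questions remain open: the factor $\log w$ between Theorems 1 and 3, whether Theorem 3 holds with binary attributes, and whether the factor $n^{o(1)}$ in Theorem 2 is needed.

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 1987.
2. M. Bannister, Z. Cheng, W. Devanny, D. Eppstein. Superpatterns and universal point sets. *J. Graph Algorithms and Applications* 18, 2014.
3. R. Booth, Y. Chevaleyre, J. Lang, J. Mengin, C. Sombattheera. Learning conditionally lexicographic preference relations. *ECAI*, 2010.
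4. C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, D. Poole. CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. *JAIR* 21, 2004.
5. D. Bouyssou, M. Pirlot. Nontransitive decomposable conjoint measurement. *J. Mathematical Psychology* 46, 2002.
6. S. Bova, F. Capelli, S. Mengel, F. Slivovsky. A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.
7. R. Brafman, C. Domshlak, T. Kogan. Compact value-function representations for qualitative preferences. *UAI*, 2004.
8. R. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Trans. Computers* 35, 1986.
9. F. Capelli, S. Mengel. Tractable QBF by knowledge compilation. *STACS*, 2019.
10. T. Colcombet, N. Lhote, P. Ohlmann. Expregular functions. arXiv:2602.21019, 2026.
11. H. Fargier, P. Marquis, A. Niveau, N. Schmidt. A knowledge compilation map for ordered real-valued decision diagrams. *AAAI*, 2014.
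12. H. Fargier, S. Mengel, J. Mengin. An extended knowledge compilation map for conditional preference statements-based and generalized additive utilities-based languages. arXiv:2102.04107.
13. E. Filiot, N. Lhote, P.-A. Reynier. Lexicographic transductions of finite words. arXiv:2503.01746, 2025.
14. P. Fishburn. Axioms for lexicographic preferences. *Review of Economic Studies* 42, 1975.
15. C. Gonzales, P. Perny. GAI networks for utility elicitation. *KR*, 2004.
16. D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry* 2, 1987.
17. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS* 43, 2006.
18. K. Pipatsrisawat, A. Darwiche. New compilation languages based on structured decomposability. *AAAI*, 2008.

## Appendix A: Proofs for Section 5 (Succinctness)

### A.1 The Run of an Alternative

Order the domain of each attribute arbitrarily. Order each $\underline N=\underline U\times\underline V$ lexicographically, with $U$ first.

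Every node $N$ keeps a partition $\Pi_N$ of $\underline N$, which initially has one class. Classes are sorted by their first elements, and $a_A$ denotes the first element of a class $A$. Relative to a set $S$, a set is *mixed* if it meets $S$ without being contained in $S$.

**Procedure** $\mathrm{Describe}(N,S)$, for $S\subseteq\underline N$.

1. If $N$ is a leaf, output the characteristic vector of $S$ and go to 3.
2. Otherwise let $U,V$ be the children of $N$, and repeat the following round. Output one word with four bits for each $(A,B)\in\Pi_U\times\Pi_V$, in order. The bits say whether $A\times B$ meets $S$, whether it is contained in $S$, and the same two facts for $\{a_A\}\times B$. If no $A\times B$ is mixed, go to 3. Otherwise take the first mixed one, and:
   - if $\{a_A\}\times B$ is mixed, call $\mathrm{Describe}(V,\{b\in B: a_Ab\in S\})$;
   - if it is disjoint from $S$, call $\mathrm{Describe}(U,\{a\in A: ab\in S\text{ for some }b\in B\})$;
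   - if it is contained in $S$, call $\mathrm{Describe}(U,\{a\in A: ab\in S\text{ for all }b\in B\})$.
3. Split every mixed class of $\Pi_N$ into its parts inside and outside $S$, and return.

The *run* of an alternative $o$ is the execution of $\mathrm{Describe}(\mathcal X,\{x:o\succeq x\})$. Each output of a word is a *step*. Consecutive steps take place at adjacent nodes, so the steps form a walk in the vtree.

For fixed $o$, the *state* of $x\in\underline N$ is $\tau_N(o[N],x)$. A subset of $\underline N$ is *saturated* if membership in it depends only on the state.

**Lemma 1.** *In the run of $o$, all arguments and classes are saturated. Each non-root node is called at most $w-1$ times. Of two arguments passed to the same node, the later one is contained in the earlier one or disjoint from it.*

*Proof.* The argument at the root is saturated. The state of $ab$ depends only on the states of $a$ and $b$. So all three kinds of call preserve saturation, and so does item 3.

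In each of the three cases, the new argument is a nonempty proper subset of one class of the child. In the first case, this is because $\{a_A\}\times B$ is mixed. In the second, the argument omits $a_A$, and it is nonempty because $A\times B$ meets $S$. In the third, it contains $a_A$, and it is not all of $A$ because $A\times B\not\subseteq S$.

Each call to a non-root node therefore adds one class to its partition before that node can be called again. A partition into saturated classes has at most $w$ classes. This bounds the number of calls and shows that the run terminates. Finally, a later argument lies inside a class of a partition already refined by every earlier argument. ∎

**Lemma 2.** *If $o\sim o'$, the two runs have the same walk and output the same words. If $o\succ o'$, there is a first step at which their words differ. Their walks agree up to and including that step, and the word of $o$ there is bitwise at least the word of $o'$.*

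*Proof.* Suppose $o\succeq o'$. We claim that, as long as all previous words agree, the runs have the same stack of nodes and the same partitions. Moreover, each pending argument $S'$ in the run of $o'$ is contained in the corresponding argument $S$ in the run of $o$.

Initially this holds by transitivity. Suppose it holds before some step. Every output bit is a nondecreasing function of the argument, so the word of $o$ is bitwise at least that of $o'$. Suppose the words are equal. If a call follows, the word determines the pair $(A,B)$ and the case, and the new argument is monotone in $S$. If a return follows, the word determines the argument: at an internal node, it is the union of the products reported as contained in it. So $S=S'$, and item 3 has the same effect in both runs. This proves the claim.

If no words differ, then $S=S'$ at the root. Since $o\in S$, this gives $o'\succeq o$. Hence $o\succ o'$ forces a difference. If $o\sim o'$, applying the claim in both directions shows that there is none. ∎

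### A.2 Proof of Theorem 1

Call a walk *admissible* if it starts at the root and goes down each edge at most $w-1$ times. It has fewer than $4nw$ steps, and at most $3w$ steps at each node.

A *clock* consists of a linearly ordered set of *dates*, an initial date, a finite set $\Lambda_N$ of dates for each node, and a partial rule that gives the next date from the current date and the edge traversed. Along every admissible walk, the dates must be defined and strictly increasing, and every step at $N$ must have its date in $\Lambda_N$.

**Lemma 3.** *Given a clock with $|\Lambda_N|\le L$ for all $N$, the preorder has a lexicographic GAI tree of size $dn(wL)^{O(w)}$.*

*Proof.* Fix $o$. Let $\lambda_N$ list the states of the elements of $\underline N$, without repetition, in order of first occurrence.

If $ab$ is the first element of $\underline N$ with its state, then $a$ and $b$ are the first elements with their own states. So $\lambda_N$ is obtained by applying $\delta_N$ to $\lambda_U\times\lambda_V$ in lexicographic order and deleting repetitions.

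Represent saturated sets by their sets of states. All rounds at $N$ can then be simulated from $\lambda_U$, $\lambda_V$ and the sequence of arguments passed to $N$. Indeed, $\Pi_U$ and $\Pi_V$ are refined only by the arguments that $N$ passes down. The lists give the order of the classes and the state of each $a_A$, and $\delta_N$ gives the output bits and the new arguments.

*Auxiliary attributes.* For each node $N$, the attribute $H_N$ records $\lambda_N$ and the sequence of calls to $N$. A call is recorded by its argument and the dates of its first and last steps, which both lie in $\Lambda_N$.

There are at most $(w+1)^w$ possible lists and $L^{2w}$ choices of dates. By Lemma 1, the sequence of arguments is determined by its length, the last argument containing each state, and the last earlier argument containing each argument. This leaves $w^{O(w)}$ possibilities. So a domain of size $(wL)^{O(w)}$ suffices for $H_N$.

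*Bags.* The bags are arranged like the vtree. A leaf $N$ with attribute $X$ has the bag $\{X,H_N\}$. A tuple is *allowed* if $\lambda_N$ is correct for the value of $X$, and each call has equal first and last dates.

An internal node has the bag $\{H_N,H_U,H_V\}$. A tuple is allowed if $\lambda_N$ is obtained from $\lambda_U,\lambda_V$ as above, and the following simulation succeeds.

- Execute the calls recorded in $H_N$, starting each at its recorded first date.
- When a child is called, check that its next record has the right argument and the first date given by the clock. Then apply the clock to that record's last date to get the date of the next round at $N$.
- Check that all rounds have dates in $\Lambda_N$, that each call to $N$ ends at its recorded last date, and that all records of the children are used.

At the root we also require a single call, starting at the initial date, whose argument is the set of accepting states in the root's list. Tuples that are not allowed get the value $-\infty$. The bags containing each attribute are connected, and the size is as claimed.

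*Unique extension.* The records of the run of $o$ are allowed in every bag. Conversely, take any allowed extension of $o$. Its lists are correct, by induction from the leaves. Its sequences of arguments are correct, by induction from the root, since they do not depend on dates. Its dates are correct, by induction along the run, since each is forced by the previous one.

*Criteria.* Words have length at most $\ell=\max(d,4w^2)$. For each node $N$, date $t\in\Lambda_N$ and index $j\le\ell$, take the criterion "$N$ outputs at date $t$ a word whose $j$-th bit is 1". The simulation makes it a function of the bag of $N$. Sort the criteria by increasing date, breaking ties in any fixed way, and call them $y_1,\dots,y_r$. Give each allowed tuple the value $\sum 2^{r-i}y_i$, summed over the criteria of its bag.

Dates increase and depend only on the walk so far. By Lemma 2, indifferent alternatives satisfy the same criteria, and if $o\succ o'$, the first criterion on which they differ holds for $o$. So the tree computes a utility. ∎

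Using the step number as the date gives $L\le4nw$. The tables are built by enumerating their tuples and running the simulation. This proves Theorem 1. ∎

### A.3 Proof of Theorem 2

We construct a clock with $\log L=O(w(\sqrt{\log n}+\log w))$ and apply Lemma 3.

Number the internal nodes $1,\dots,n-1$ from the root. These numbers are the *positions*, and a leaf has the position of its parent. A *stay* is a maximal sequence of consecutive steps at one position. In an admissible walk, each position has at most $2w$ stays and at most $5w$ steps.

Let $e=\lceil\sqrt{\log n}\,\rceil$ and $m=2^e$, so that $m^e\ge n$. The interval $[1,m^e]$ has level 0. Each interval of level $j<e$ is divided into $m$ equal subintervals of level $j+1$. Intervals of level $e$ are single positions.

At a given step, let $J_j$ be the interval of level $j$ containing the current position. Let $t_j$ be the step at which the walk last entered $J_j$; the start counts as an entry. The walk entered through one end of $J_j$, and we number the subintervals from that end. For $j<e$, record:

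- $\epsilon_j$, the end through which it entered;
- $b_j$, the furthest subinterval reached since $t_j$;
- $r_j$, the number of entries into subinterval $b_j$ since $t_j$;
- $s_j$, the number of moves between subintervals of $J_j$ since the last such entry.

The date is the sequence of these quadruples for $j=0,\dots,e-1$, followed by the number of steps in the current stay. Dates are ordered lexicographically.

*Updates.* A move within a position increases the final counter. Otherwise, let $j$ be the deepest level at which the old and new positions share an interval. The quadruples before $j$ are unchanged, and so is $\epsilon_j$. The triple $(b_j,r_j,s_j)$ becomes $(b_j+1,1,0)$, $(b_j,r_j+1,0)$ or $(b_j,r_j,s_j+1)$, according as the new subinterval is beyond, equal to or before $b_j$. Later quadruples are reset to the entry end followed by $(1,1,0)$, and the final counter is reset. So the new date is determined by the old date and the move, and it is larger.

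*Number of dates at a position $i$.* We always have $r_j\le2w$ and $s_j\le2wm$. If $s_j=0$, then subinterval $b_j$ contains $i$, so $b_j$ is determined by $\epsilon_j$.

If $s_j>0$, then subinterval $b_j$ lies beyond $i$. To reach it, the walk made a stay at $i$ during the period $[t_j,t_{j+1})$. These periods are disjoint, and no stay overlaps two of them. So $s_j>0$ for at most $2w$ levels.

Let $\Lambda_N$ contain all dates that meet these restrictions at the position of $N$. Then
$$|\Lambda_N|\le 5w\,(4w)^e\,(1+2wem^2)^{2w}=2^{O(w(\sqrt{\log n}+\log w))}.\qquad∎$$

### A.4 Proof of Theorem 3

We use the order of Example 3 with $K=\lfloor(w-3)/4\rfloor$.

**Width.** Give each block a linear vtree. At each internal node of the binary tree, join the vtrees of its two subtrees, then attach its $K$ switches one at a time. A switch leaf has four states, one for each pair of values. All other nodes use the following states:

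- no difference has been seen (1 state);
- some switch differs, with the sign of the first such difference (2 states);
- the switches agree and pass $k$ is the first pass with a difference, with the sign of that difference ($2K$ states);
- the switches agree, and two subtrees just joined both first differ in pass $k$, with opposite signs; the sign on the left is recorded ($2K$ states).

A difference between switches overrides any difference between data, and an earlier pass overrides a later one. A state of the last kind is resolved when the $k$-th switch is attached. So the width is at most $4K+3\le w$.

**A geometric lemma.** A *pattern* of depth $D$ is a setting of all switches of the binary tree of depth $D$. It *embeds* in a finite set $P\subset\mathbb R^K$ if there is a map $p$ from the leaves to $P$ such that $p(i)_k>p(i')_k$ whenever pass $k$ visits $i$ before $i'$. This is a higher-dimensional form of the superpattern problem [2]. The proof below uses a net in the sense of [16].

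Let $A=2^{\lfloor K/4\rfloor}$ and $a=\lceil3\log K\rceil+1$.

**Lemma 4.** *For all sufficiently large $K$ and all $j\ge0$, if $|P|\le4KA^j$, then a uniformly random pattern of depth $(j+1)a$ embeds in $P$ with probability at most $2^{-K^3}$.*

*Proof.* An embedding is injective and $2^a>4K$, so the probability is 0 for $j=0$.

Assume the claim for $j$. Put $M=4KA^j$ and $D=(j+1)a$, and let $|P|\le AM$. A small perturbation preserves all embeddings, so we may assume that no two points share a coordinate.

In each coordinate, sort $P$ and cut it into at most $4KA$ consecutive *slabs* of at most $A^j$ points each. A *grid set* is obtained by choosing a range of consecutive slabs in each coordinate and intersecting. For large $K$ there are at most $(4KA)^{2K}\le2^{K^2}$ grid sets.

A grid set with more than $M/2$ points has density more than $1/(2A)$ in $P$. A sample of $2AK^2$ independent random points misses it with probability at most $\exp(-K^2)$. By the union bound, some set $E\subseteq P$ with $|E|\le2AK^2$ meets every such grid set.

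Now take a random pattern of depth $D+1$. It consists of two random patterns of depth $D$, its *halves*, and a vector $\sigma\in\{0,1\}^K$ of root switches. By induction, the probability that some half embeds in some grid set with at most $M$ points is at most $2^{K^2+1-K^3}\le1/4$.

Suppose this does not happen, and the whole pattern embeds in $P$. Consider the bounding box of the image of one half. In each coordinate the box projects to an interval. The slabs that have a point in these intervals define a grid set containing the image, so this grid set has more than $M$ points. In each coordinate, at most two of these slabs are not entirely inside the interval. Dropping them removes at most $2KA^j=M/2$ points. What remains is a grid set inside the box with more than $M/2$ points, so the box contains a point of $E$.

The boxes of the two halves are separated in every coordinate, in the direction prescribed by $\sigma$. So $\sigma$ is determined by an ordered pair of points of $E$. The probability of this is at most $|E|^2/2^K\le4K^42^{-K/2}$, which is at most $1/4$ for large $K$.

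A random pattern of depth $D+1$ therefore embeds in $P$ with probability at most $1/2$. A random pattern of depth $D+a$ contains $2^{a-1}\ge K^3$ independent patterns of depth $D+1$, and all of them must embed. ∎

Take $D=(j+1)a$ with $j$ large, and put $\gamma=\lfloor K/4\rfloor/(2a)=\Theta(K/\log K)$. Recall that $b=2^D$. By Lemma 4,

$(\ast)$ a set in which at least half of the patterns of depth $D$ embed has more than $A^j\ge b^\gamma$ points.

Consider a GAI tree of size $s$ that computes a utility $F$ for the order. We show that $s>b^{(\gamma-1)/2}$. We may assume $s\le b^K$, so each bag contains at most $KD$ attributes of $\mathcal X$.

**Separating part of each block from the switches.** Root the GAI tree. For each of the fewer than $Kb$ switches, mark one bag containing it. Close the set of marked bags under lowest common ancestors. This gives at most $2Kb$ marked bags.

Each component left after deleting the marked bags is adjacent either to one marked bag, or to a marked bag and its nearest marked ancestor. Group together the components with the same adjacent marked bags. There are at most $4Kb$ groups.

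Fix a block $i$. At most $2K^2bD$ of its $b^2$ attributes occur in marked bags, and each of the others occurs in a single component. So, for large $D$, some group contains a set $R_i$ of at least $b/(8K)$ attributes of block $i$ that occur in no bag outside the group.

Let $Z_i$ be the union of the marked bags adjacent to this group, so $|\underline{Z_i}|\le s^2$. Every attribute occurring both inside and outside the group lies in $Z_i$. Let $I_i$ be the set of attributes of $\mathcal X\setminus Z_i$ that occur in the group. Then $R_i\subseteq I_i$, and $I_i$ contains no switch. Maximizing separately inside and outside the group gives functions $f_i,f_i'$ such that
$$F(o)=\max_q\ \big(f_i(q,o[I_i])+f_i'(q,o[\mathcal X\setminus I_i])\big),$$
where $q$ ranges over the instantiations of $Z_i$ compatible with $o$.

Choose a maximizer $q_i(o)$ for every $o$. If $o'$ differs from $o$ only on $R_i$, then
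$$F(o')-F(o)\ \ge\ f_i(q_i(o),o'[I_i])-f_i(q_i(o),o[I_i]),\tag{1}$$
with equality if $q_i(o')=q_i(o)$.

**Good alternatives.** An *$(i,k)$-variant* of $o$ is an alternative that differs from $o$ at most in the $k$-th coordinates of the attributes of $R_i$. Call $o$ *good* if, for every $i$ and $k$, it has an $(i,k)$-variant $o'\succ o$ with $q_i(o')=q_i(o)$.

For fixed $i$ and $k$, the alternatives fall into classes of $2^{|R_i|}$ mutual variants. Within a class, the condition fails only for the best member with each value of $q_i$, so it fails for at most $s^2$ members. The proportion of alternatives that are not good is therefore at most $Kb\cdot b^{2K}\cdot2^{-b/(8K)}$. This is at most $1/2$ for large $D$. By averaging, we can fix an instantiation $x$ of all data attributes such that at least half of the switch settings give a good alternative.

**The point set.** For each block $i$ and each $q\in\underline{Z_i}$ with $f_i(q,x[I_i])$ finite, define $p(i,q)\in\mathbb R^K$ by
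$$p(i,q)_k=\max_{x'}\ f_i(q,x'[I_i])-f_i(q,x[I_i]).$$
Here $x'$ ranges over the data instantiations that differ from $x$ at most in the $k$-th coordinates of $R_i$. Let $P$ be the set of these points. It has at most $bs^2$ elements. It does not depend on the switch setting, because no $I_i$ contains a switch.

Let $o$ be a good alternative with data $x$. We claim that $i\mapsto p(i,q_i(o))$ embeds its pattern in $P$.

Suppose pass $k$ visits block $i$ before block $i'$. Let $o'$ be the $(i,k)$-variant given by goodness. Let $o''$ be an $(i',k)$-variant of $o$ that attains the maximum defining $p(i',q_{i'}(o))_k$. The strings of $o'$ and $o''$ first differ in pass $k$ and block $i$, where $o''$ agrees with $o$. So $o'\succ o''$. By (1) and its equality case,
$$p(i,q_i(o))_k\ \ge\ F(o')-F(o)\ >\ F(o'')-F(o)\ \ge\ p(i',q_{i'}(o))_k .$$
This proves the claim.

By $(\ast)$, $bs^2>b^\gamma$. Since $n=b^3+K(b-1)\le b^4$ for large $D$, we get $s>n^{(\gamma-1)/8}=n^{\Omega(w/\log w)}$. ∎

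### A.5 Proof of Proposition 4

We adapt the use of expanders in DNNF lower bounds [6]. There is $\eta>0$ such that, for infinitely many $m$, some 3-regular graph on $m$ vertices has at least $\eta|S|$ edges leaving every set $S$ of at most $m/2$ vertices [17].

Take binary attributes $X_v$ for the vertices and $Y_e$ for the edges, so $n=5m/2$. The order is lexicographic with a fixed importance order, in which all $X_v$ come first. The preferred value of $X_v$ is 1, and that of $Y_{uv}$ is $X_u\oplus X_v$.

The diagram reads the attributes from least to most important. If the latest difference is on some $X_v$, it stores the winner. If it is on some $Y_e$, it stores $e$ and the parity of $o[Y_e]$ and the endpoints of $e$ read so far. With one state for equality, the width is at most $3m+3$.

Let $\varepsilon=\min(1/10,\eta/50)$, and suppose a GAI tree of size at most $2^{\varepsilon m}$ computes a utility $F$. Assign each $X_v$ to one bag containing it. Choose a bag $Z$ such that each component left by deleting $Z$ is assigned at most $m/2$ of them. The bag $Z$ contains at most $\varepsilon m$ attributes of $\mathcal X$. Collect components until they hold at least $m/5$ vertex attributes outside $Z$. They then hold at most $7m/10$, so the remaining components also hold at least $m/5$. This divides the attributes outside $Z$ into two sides, and no bag meets both sides.

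By expansion, at least $(\eta/5-3\varepsilon)m\ge7\varepsilon m$ edges $e$ have their endpoints on opposite sides and $Y_e\notin Z$. At least half of these have $Y_e$ on the same side, say the first. Their endpoints on the second side form a set $W$ with $|W|\ge7\varepsilon m/6>\varepsilon m$.

For $\beta\in\{0,1\}^W$, let $o_\beta$ give the values $\beta$ to $W$, the value 0 to all other vertices, and its preferred value to every $Y_e$. Since $2^{|W|}>|\underline Z|$, there are $\beta\ne\beta'$ such that $o_\beta$ and $o_{\beta'}$ have optimal extensions that agree on $Z$.

Exchange the first sides of these two extensions. The sum of their values is unchanged. The resulting alternatives $z$ and $z'$ therefore satisfy $F(z)+F(z')\ge F(o_\beta)+F(o_{\beta'})$. But they have the same vertex values as $o_\beta$ and $o_{\beta'}$ respectively, and each gives some $Y_e$ its less preferred value. So $o_\beta\succ z$ and $o_{\beta'}\succ z'$, a contradiction. ∎

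## Appendix B: Proof for Section 6 (Queries)

*Proof of Proposition 5.* Fix a number of variables ranging over alternatives, and a Boolean combination of comparisons between them. Run one copy of the appropriate diagram for each comparison. For every node and tuple of states, count bottom-up the tuples of instantiations that reach it. This counts the satisfying tuples of alternatives in polynomial time, also when some attribute values are prescribed.

Comparison is evaluation of the diagram, and top-$p$ reduces to pairwise comparisons. The preorder is consistent if and only if the number of indifferent pairs is $|\underline{\mathcal X}|$. Two diagrams are equivalent if and only if no pair is accepted by exactly one of them. Cuts are counted directly, subtracting $o$ itself when necessary, and this also gives the undominated check. An element of a cut is extracted by prescribing attributes one at a time while keeping the count positive.

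For undominated extraction, let $u(x)$ be the size of the $\succ$-cut of $x$. Start from any alternative, and suppose its $\succ$-cut $C$ is nonempty. If $x\in C$ and $y\succ x$, then $y\in C$. Hence $\sum_{x\in C}u(x)\le\binom{|C|}2$, and the mean of $u$ on $C$ is less than $|C|/2$.

For any partial instantiation, we can count the members of $C$ that extend it, and we can sum $u$ over them by counting pairs. Prescribe the attributes one at a time, keeping this set nonempty and its mean below $|C|/2$. This yields an alternative $x$ with $u(x)<|C|/2$. After $O(n\log d)$ repetitions the cut is empty. ∎

## Appendix C: Proof for Section 7 (Transformations)

*Proof of Proposition 6.* Conditioning fixes the states of the leaves in $U$. A subtree with no remaining attribute has a constant state, and is absorbed into the adjacent transition maps. Conjunction and disjunction use pairs of states.

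For the projections, let $u,u'$ range over the instantiations of $U\cap N$. For the lower and upper projections, the new state of $(v,v')$ at $N$ is the set $\{\tau_N(uv,uv'):u\}$. For the weak optimistic projection it is the set of sets $\{\{\tau_N(uv,u'v'):u\}:u'\}$. For the strong optimistic projection, the roles of $u$ and $u'$ as inner and outer index are exchanged.

The choices below the two children of a node are independent. So in each case the new state is determined by those of the children, by applying $\delta_N$ elementwise. At the root, the new state determines whether the quantified condition holds. ∎
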